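# Gaussian and Haar Embeddings Accelerate Constrained Least-Squares, and Restricted Eigenvalues Alone Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unconstrained least-squares, the exact rates of Lacotte and Pilanci for sketched pre-conditioners coincide with the Chebyshev rates given by the edges of the spectrum. We show that this coincidence ends under convex constraints. We count gradient evaluations and assume that sketched subproblems are solved exactly.

First, suppose that only the condition number $\kappa$ of the embedding on the cone of feasible directions is known. We prove that the optimal rate in a dimension-free oracle model is exactly $(\frac{\kappa-1}{\kappa+1})^2$, even for randomized methods. Acceleration is therefore impossible.

Second, suppose that a single $m\times n$ Haar embedding is drawn independently of the problem. For every convex constraint or penalty with squared Gaussian width $\delta$, a quasi-Newton method with arbitrarily small random perturbations attains the rate $\frac{\delta(n-m)}{m(n-\delta)}+O(\eta)$, for any small $\eta>0$. For a Gaussian embedding the rate is $\frac\delta m+O(\eta)$. These guarantees hold with high probability for $\eta\sqrt{m/\log(em)}$ iterations, provided that $\delta/m$ stays away from $0$ and $1$, and $m/n$ away from $1$. The improvement in iteration count over the eigenvalue analysis is quadratic. Our key tool is a bound on what a sequence of convex programs reveals about its random Hessian.

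## 1 Introduction

We study Hessian sketching for the problem
$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\{\varphi(x):=f(x)+h(x)\},\qquad f(x):=\tfrac12\|Ax-b\|^2, \tag{1}
$$
where $A\in\mathbb R^{n\times d}$ has rank $d$ and $h$ is closed, proper and convex. This covers convex constraints as well as penalties such as the $\ell_1$ and nuclear norms.

Given an embedding $S\in\mathbb R^{m\times n}$, the Hessian sketch [PW16] replaces $H=A^\top A$ by $H_S=A^\top S^\top SA$. We consider *sketched first-order methods*. Such a method knows $SA$ and accesses the problem through two oracles. One returns gradients of $f$, each of which costs a pass over the data. The other solves subproblems
$$
\min_x\ \tfrac12x^\top(aH_S+Z)x-\langle v,x\rangle+h(x), \tag{2}
$$
where $a>0$, $Z$ is symmetric of low rank, and $aH_S+Z\succeq0$. The error is $\|\Delta_t\|^2=\|A(x_t-x^*)\|^2$, and the rate is its geometric decay factor per gradient.

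For $h=0$, Lacotte and Pilanci [LP20] found the best asymptotic rates among pre-conditioned span methods. With $\rho=d/m$ and $\xi=m/n$, the rate is $\rho$ for Gaussian embeddings. For Haar embeddings and the subsampled randomized Hadamard transform (SRHT), it is
$$
\rho_*:=\rho\,\frac{1-\xi}{1-\rho\xi}. \tag{3}
$$
Their aim was to optimize the exact error instead of a worst-case bound. Yet, as they observed, the resulting methods converge to the Heavy-ball method tuned to the two edge eigenvalues. The distribution of the sketch brings no further gain in the rate.

Under constraints, the sketch can have far fewer than $d$ rows. Then $H_S$ is singular, and the usual substitute for the edge eigenvalues is the restricted eigenvalue condition
$$
\lambda\|v\|^2\le\|Sv\|^2\le\Lambda\|v\|^2\quad\text{for all } v\in\mathcal K:=\operatorname{cone}\big(A(\operatorname{dom}h-x^*)\big), \tag{4}
$$
with $\kappa:=\Lambda/\lambda>1$. Pilanci and Wainwright [PW16] obtained the rate $c\,\delta/m$, where $\delta$ is a squared Gaussian width of $\mathcal K$ and $c$ is an unspecified constant. Their method draws a new sketch at each iteration.

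We address the following questions. What is the best rate that (4) can guarantee? Can one fixed random embedding do better than its restricted eigenvalues allow? Does the advantage (3) of orthogonal embeddings persist when the iterates are no longer polynomials in a random matrix?

### 1.1 Technical background, notations and assumptions

For $Q\succeq0$, write $\langle x,y\rangle_Q=x^\top Qy$ and $\|x\|_Q^2=x^\top Qx$. For a subspace $X$, identified with a basis matrix, set
$$
\mathrm{Ny}_X(Q):=QX(X^\top QX)^\dagger X^\top Q,\qquad Q/X:=Q-\mathrm{Ny}_X(Q).
$$
The first matrix depends on $Q$ only through $QX$. The second is a Schur complement, and $\|x\|_{Q/X}=\min_{y\in X}\|x-y\|_Q$.

**Width.** The Gaussian width of a bounded set $U$ is $w(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$, with $g$ standard Gaussian. It is invariant under translations and does not increase under linear contractions. For $x\in\operatorname{dom}h$, we use the directional derivative of $\varphi$ to define
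$$
N(x)^2:=-\varphi'(x;x^*-x).
$$
Since $\varphi$ is $1$-strongly convex for $\|\cdot\|_H$,
$$
N(x)^2\ge\max\{\|x-x^*\|_H^2,\ \varphi(x)-\varphi(x^*)\}. \tag{5}
$$
The *squared width of the problem* up to scale $r_0$ is
$$
\delta(r_0):=\sup_{0<r\le r_0}\ r^{-2}\,w\big(\{A(x-x^*):N(x)\le r\}\big)^2 .
$$
By (5), $\delta(r_0)\le w(\mathcal K\cap\mathbb B)^2\le d$, where $\mathbb B$ is the unit ball. The middle quantity is at most the statistical dimension of $\mathcal K$ [ALMT14]. If $h$ is $\nu$-strongly convex, then $N(x)\ge\|x-x^*\|_{H+\nu I}$, so $\delta(r_0)$ is also at most the effective dimension $\operatorname{tr}H(H+\nu I)^{-1}$.

**Embeddings.** An embedding is *Haar* if $\xi S^\top S$ is a uniformly random orthogonal projection of rank $m$, where $\xi=m/n$. It is *$\eta$-Gaussian* if the rows of $SA$ are i.i.d. $\mathcal N(0,\widetilde H/m)$ with $(1-\eta)H\preceq\widetilde H\preceq(1+\eta)H$. The usual Gaussian embedding has $\widetilde H=H$.

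In the Gaussian case we set $\xi=0$ by convention, so that $\rho_*=\rho$. In both cases,
$$
\overline H_S:=\frac{H-\xi H_S}{1-\xi}\succeq0 .
$$

### 1.2 Overview of our results and contributions

1. For every embedding satisfying (4) and every feasible starting point, an under-relaxed Hessian sketch converges at the rate $(\frac{\kappa-1}{\kappa+1})^2$ for all $t$ (Theorem 1).

2. This rate is optimal (Theorem 2). The lower bound covers all randomized sketched first-order methods whose total number of query vectors is bounded independently of the dimension. It needs no span assumption.

3. For one fixed Haar or Gaussian embedding and any convex $h$ of squared width at most $\rho m$, we attain the rate $\rho_*+O(\eta)$ (Theorem 3). The result is non-asymptotic and does not involve the condition number of $A$. It holds for $\eta\sqrt{m/\log(em)}$ iterations, with $\rho$ away from $0$ and $1$, and $\xi$ away from $1$.

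4. Gordon's inequality gives these embeddings a restricted condition number $\kappa$ with $\rho_*=(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^2$, provided that $\xi(1+\rho)<1$ (Lemma 2). Thus a random embedding needs order $\sqrt\kappa$ gradients per digit of accuracy, while a worst-case embedding with the same $\kappa$ needs order $\kappa$.

Theorem 1 applies to the SRHT whenever it satisfies (4), and Theorem 3 applies to an SRHT followed by a Gaussian matrix. We do not prove the rate (3) for the SRHT alone.

### 1.3 Other related work

For quadratics, Scieur and Pedregosa [SP20] showed under mild assumptions that average-case optimal methods approach Polyak momentum. Sketch sizes proportional to the effective dimension suffice for ridge regression [LP20b], and general penalties are treated through subspace embeddings in [YL23]. Optimal accelerated proximal methods are available under global smoothness and strong convexity [UTDT26]. In the metric $H_S$, these assumptions force $m\ge d$.

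Projected gradient methods under restricted conditions are analyzed in [ANW12, ORS18]. Acceleration is known to fail for general functions satisfying a restricted secant inequality and an error bound [GGIM22]. Theorem 2 needs only a convex quadratic and a convex set with exact projections.

The factor $\delta/m$ also appears in the state evolution of approximate message passing [DJM13, BMN20]. There, the data matrix itself is Gaussian. Here it is arbitrary, and each step solves a convex program in the random metric. We credit the sources of our techniques where we use them.

## 2 Optimal first-order methods under convex constraints

### 2.1 The worst case

The first method takes a long proximal step and then moves part of the way. Updates of this form appear in Frank–Wolfe variants [AHHL17] and in methods with weak proximal oracles (see [Gar26]). The choice of parameters below gives the sharp rate under (4).

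> **Algorithm 1** (arbitrary embeddings).
> **Input:** $SA$, the bounds $\lambda<\Lambda$, and $y_0=x_0\in\operatorname{dom}h$.
> For $t=1,2,\dots$, compute
> $$x_t\in\operatorname*{argmin}_x\ \langle\nabla f(y_{t-1}),x\rangle+\tfrac1{2\Lambda}\|x-y_{t-1}\|_{H_S}^2+h(x),$$
> $$y_t=y_{t-1}+\tfrac2{\kappa+1}(x_t-y_{t-1}).$$

**Theorem 1.** *Under (4), Algorithm 1 is well defined and, for all $t\ge1$,*
$$
\|\Delta_t\|^2\le\kappa(\kappa+1)^2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2t}\|\Delta_0\|^2 .
$$

*Proof.* By (4), each subproblem is coercive on $\operatorname{dom}h$, so it has a minimizer. Put $\tau=\frac{\kappa-1}{\kappa+1}$, $q=y_{t-1}-x^*$, $e=x_t-x^*$ and $G=\Lambda H-H_S$. Adding the variational inequalities that characterize $x_t$ and $x^*$ gives
$$
q^\top Ge\le-\|e\|_{H_S}^2. \tag{6}
$$
The matrix $G$ may be indefinite. However, (4) gives $0\le z^\top Gz\le(\kappa-1)\|z\|^2_{H_S}$ for every nonnegative combination $z$ of $q$ and $e$.

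Let $q_+=y_t-x^*=\tau q+(1-\tau)e$. Since $(1-\tau)(\kappa-1)=2\tau$,
$$
q_+^\top Gq_+\le\tau^2q^\top Gq+(1-\tau)\big[(1-\tau)(\kappa-1)-2\tau\big]\|e\|^2_{H_S}=\tau^2q^\top Gq .
$$
Next, $z^\top Gz\ge0$ at $z=q+e/(\kappa-1)$. Together with (6), this yields $\|e\|_{H_S}^2\le(\kappa-1)\,q^\top Gq$. Hence
$$
\|e\|^2_{H_S}\le(\kappa-1)^2\tau^{2t-2}\|x_0-x^*\|^2_{H_S}.
$$
Passing to $\|\cdot\|_H$ with (4) costs a factor $\kappa$. ∎

For the lower bound, we say that a method *submits* the following vectors: each point at which it requests a gradient, the vector $v$ and a basis of the range of $Z$ for each call to (2), and its output. If (2) has several minimizers, the oracle returns the one of least norm.

**Theorem 2.** *Fix $0<\lambda<\Lambda$, a number $0<\tau<\frac{\kappa-1}{\kappa+1}$, and integers $T,J\ge1$. The following holds for all sufficiently large $d$. Consider any randomized sketched first-order method that requests at most $T$ gradients and submits at most $J$ vectors. There is a problem (1) satisfying (4), with $H_S=I$ and with $h$ the indicator of a compact convex set containing $x_0=0$, on which the output $\widehat x$ obeys*
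$$
\|A(\widehat x-x^*)\|^2\ge\frac{\tau^{2T}}{2\kappa}\,\|\Delta_0\|^2
$$
*with probability at least $0.99$.*

The proof is in Appendix A.1. It starts from the tridiagonal quadratic of Nesterov's lower bound [Nes04], whose condition number is $(\frac{1+\tau}{1-\tau})^2$. We add monotonicity constraints that reduce the restricted condition number to about $\frac{1+\tau}{1-\tau}$. Solving subproblems over these constraints reveals no new coordinate of the solution.

### 2.2 The Gaussian and Haar case

Let $\theta=1-\rho$. Given iterates $x_0,\dots,x_t$, define
$$
X_t:=\operatorname{span}\{x_s-x_0:s\le t\},\qquad P_t:=H_S/X_t,\qquad Q_t:=\overline H_S/X_t .
$$
Our model of the Hessian is
$$
H_t:=\xi H_S+\mathrm{Ny}_{X_t}(H-\xi H_S)+\frac{1-\xi}{\theta}P_t=H-(1-\xi)\Big(Q_t-\frac{P_t}\theta\Big). \tag{7}
$$
The first expression shows that $H_t\succeq0$. It also shows that $H_t$ is computable from $SA$ and the differences $\nabla f(x_s)-\nabla f(x_0)=H(x_s-x_0)$. For $\xi=0$, it is the multi-secant BFGS update [Sch83] of $H_S/\theta$.

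> **Algorithm 2** (Gaussian or Haar embeddings).
> **Input:** $SA$, the ratios $\rho$ and $\xi$, and any $x_0\in\mathbb R^d$.
> For $t=0,\dots,T-1$: compute $\nabla f(x_t)$, form $H_t$, draw a perturbation $\omega_t$, and set
> $$x_{t+1}=\operatorname*{argmin}_x\ \langle\nabla f(x_0)+\omega_t,x\rangle+\tfrac12\|x-x_0\|^2_{H_t}+h(x).$$

The vectors $\omega_t$ are independent of each other and of $S$, and they have densities on $\mathbb R^d$. They may be arbitrarily small. Each subproblem has the form (2) with $\operatorname{rank}Z\le2t$.

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$ there is a constant $K=K(\varepsilon)$ with the following property. Let $\rho\in[\varepsilon,1-\varepsilon]$ and $0<\eta\le1/K$, and let $T\ge1$ satisfy $T^2\log(em)\le\eta^2m$. Let $S$ be $\eta$-Gaussian, or Haar with $\xi\le1-\varepsilon$. Fix a problem (1), a point $x_0$, and $R>0$ such that*
$$
\|\Delta_0\|\le R,\qquad \delta(KR)\le\rho m,\qquad \|\omega_t\|_{H^{-1}}\le\eta^TR\ \text{ for all }t.
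$$
*Then, with probability at least $1-e^{-\eta^2m}$, every subproblem of Algorithm 2 has a unique minimizer, and for $1\le t\le T$,*
$$
\max\{\|\Delta_t\|^2,\ \varphi(x_t)-\varphi(x^*)\}\le K(\rho_*+K\eta)^t\,R^2 .
$$

For $h=0$ and $\rho=d/m$, this rate matches the lower bounds of [LP20, Theorems 2 and 5] for their class of span methods.

The difficulty is that each iterate depends on the whole sketch. If $X$ were a *fixed* subspace, of dimension $j<m$ (and $j<n-m$ in the Haar case), we could use the following standard facts.

- **Gaussian.** Let $\mathcal F_X$ be generated by $H_SX$, and let $\Gamma=(\widetilde H/X)^{1/2}$. Conditionally on $\mathcal F_X$,
$$
H_S/X\overset{d}{=}m^{-1}\Gamma^\top G^\top G\,\Gamma, \tag{8}
$$
where $G$ is an $(m-j)\times d$ standard Gaussian matrix.

- **Haar.** Let $\mathcal F_X$ be generated by $S^\top SAX$. The space $V=AX+S^\top SAX$ is invariant under $S^\top S$ and has dimension $2j$ almost surely. Let $\Gamma$ be $A$ followed by the orthogonal projection onto $V^\perp$. Then
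$$
\xi\,(H_S/X)=\Gamma^\top M\Gamma,\qquad(1-\xi)\,(\overline H_S/X)=\Gamma^\top(I-M)\Gamma, \tag{9}
$$
where, conditionally on $\mathcal F_X$, $M$ is a uniform projection of rank $m-j$ in $V^\perp$.

The Wishart property (8) survives adaptive matrix-vector queries [BHSW20]. Solving a convex program, by contrast, tilts the conditional law. The next result bounds the tilt, uniformly in $h$, $d$ and $n$.

**Lemma 1.** *Let $t<m$, and also $t<n-m$ in the Haar case. Almost surely, each subproblem of Algorithm 2 has at most one minimizer. Let $\mathcal B(x_1,\dots,x_t)$ be a jointly measurable family of events depending on $S$. Suppose that $\mathbb P(\mathcal B(x_1,\dots,x_t)\mid\mathcal F_{X_t})\le\pi$ almost surely, for every deterministic sequence $x_1,\dots,x_t$. Then the iterates of Algorithm 2 satisfy*
$$
\mathbb P\big(x_1,\dots,x_t\text{ exist and }\mathcal B(x_1,\dots,x_t)\text{ occurs}\big)\le(em)^{2t(t+1)}\sqrt\pi .
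$$

We prove Lemma 1 in Appendix B.1. Its main consequence is a conservation law: the distance from $x^*$ to the affine hull of the iterates is nearly the same in the metrics $H_S$ and $\overline H_S$. Condition (4) gives no such control, because the affine hull leaves the feasible set. Appendix A.2 derives Theorem 3 from this law and Gordon's inequality.

To compare the two cases, we record the restricted eigenvalues of our embeddings. The proof is in Appendix B.3.

**Lemma 2.** *Fix $\rho\in(0,1)$, let $m\to\infty$, and assume $w(\mathcal K\cap\mathbb B)^2\le\rho m$. Let $S$ be the usual Gaussian embedding, or Haar with a fixed $\xi>0$ such that $\xi(1+\rho)<1$. With probability tending to one, (4) holds with*
$$
\sqrt\kappa=\frac{1+\sqrt{\rho_*}}{1-\sqrt{\rho_*}}+o(1).
$$

At this value of $\kappa$, Theorems 1 and 2 give the worst-case rate $4\rho_*/(1+\rho_*)^2$. For $\rho_*$ close to $1$, dividing the error by $e$ therefore takes about $4/(1-\rho_*)^2$ gradients in the worst case. With a random embedding, it takes about $1/(1-\rho_*)$. Table 1 summarizes the rates.

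| Embedding | $h=0$ | Convex $h$ |
|---|---|---|
| Any satisfying (4) | $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ (Chebyshev) | $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ (Theorems 1, 2) |
| Fixed Gaussian | $d/m$ [LP20] | $\delta/m$ (Theorem 3) |
| Fixed Haar | $\frac{d(n-m)}{m(n-d)}$ [LP20] | $\frac{\delta(n-m)}{m(n-\delta)}$ (Theorem 3) |

*Table 1. Rates per gradient. The entries from Theorem 3 are upper bounds, up to $O(\eta)$ and over its horizon.*

**Remark.** The hard instances of Theorem 2 can be realized with any $S$ such that $SS^\top=I/\xi$, provided that $d\le\min(m,n-m)$ and $\xi\Lambda\le1$. Take $A=\sqrt\xi\,U_1+U_2(H-\xi I)^{1/2}$, where $U_1$ and $U_2$ are isometries from $\mathbb R^d$ into the row space and the kernel of $S$. Then $A^\top A=H$ and $H_S=I$. The acceleration in Theorem 3 thus comes from the independence between the sketch and the problem.

### 2.3 Complexity analysis

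An iteration of Algorithm 2 costs one gradient, which takes $O(nd)$ operations, a low-rank update, and one subproblem whose quadratic part has rank at most $m+t$. Within the horizon of Theorem 3, the error $\epsilon R^2$ is reached after
$$
\left\lceil\frac{\log(K/\epsilon)}{\log\big(1/(\rho_*+K\eta)\big)}\right\rceil
$$
iterations.

A dense $m\times n$ embedding is not needed for the Gaussian rate. For constant $\eta$, an SRHT $S_1$ with $m_1=O((d+\log n)\log d)$ rows satisfies $(1-\eta)H\preceq H_{S_1}\preceq(1+\eta)H$ with probability $1-O(1/d)$ [Tro11]. Conditionally on such an $S_1$, its product with an $m\times m_1$ Gaussian embedding is $\eta$-Gaussian. The rate $\rho+O(\eta)$ is therefore available after a single sketching step of cost $O(nd\log n+mm_1d)$.

## A Proof of main results

### A.1 Proof of Theorem 2

We hide the instance by a random rotation and reduce to a block Krylov space, in the spirit of [CDLLN23]. We leave slack in the constraints to absorb small random overlaps, a device familiar from [WS17].

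**The quadratic.** Write $z[k]$ for the coordinates of $z\in\ell^2$, with $z[0]=0$, and $e_k$ for the coordinate vectors. Let
$$
E=\{z\in\ell^2:\ z[k]=\tau z[k-1]\text{ for all }k\ge T+2\},\qquad (Lz)[k]=z[k]-\tau z[k-1].
$$
The space $E$ has dimension $T+1$. It contains $e_1,\dots,e_T$ and $x^*:=(\tau^k)_{k\ge1}$. Identify $\mathbb R^d$ isometrically with $E\oplus\mathbb R^{d'}$. For $x\in\mathbb R^d$, the notation $x[k]$ refers to its component in $E$.

Let $H$ be block diagonal. On $E$, its quadratic form is $\|Lz\|^2/(\Lambda(1-\tau)^2)$. On $\mathbb R^{d'}$, it has equally spaced eigenvalues in $[1/\Lambda,1/\lambda]$. Since $\|Lz\|\ge(1-\tau)\|z\|$, we have $H\succeq I/\Lambda$. Put $f(x)=\frac12\|x-x^*\|_H^2$ and $H_S=I$. Since $Lx^*=\tau e_1$ and $L^\top L$ is tridiagonal,
$$
Hx^*\in\operatorname{span}(e_1),\qquad He_k\in\operatorname{span}(e_1,\dots,e_{k+1})\quad(k<T). \tag{10}
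$$

**The constraints.** Because $\frac{1+\tau}{1-\tau}<\kappa$, we can choose $\sigma\in(0,\tau)$ with $1+\tau^2-2\tau\sigma\le\kappa(1-\tau)^2$. Let $c_0=(\tau-\sigma)\tau^T/2$. The feasible set is defined by $\|x\|\le2\|x^*\|$ and, for $1\le k\le T+1$, the two *constraints of level $k$*:
$$
(x^*-x)[k]\ge\sigma\,(x^*-x)[k-1],\qquad x[k]\ge-c_0 .
$$
It contains $0$ and $x^*$, so $x^*$ solves (1).

Let $x$ be feasible, and let $y$ be the component of $x^*-x$ in $E$. Then $y[k]\ge\sigma y[k-1]\ge0$ for all $k\ge1$; for $k\ge T+2$ this follows from $\tau>\sigma$. Hence
$$
\|Ly\|^2=(1+\tau^2)\|y\|^2-2\tau\sum_ky[k]\,y[k-1]\le\kappa(1-\tau)^2\|y\|^2 .
$$
Thus $\|x-x^*\|_H^2\le\|x-x^*\|^2/\lambda$, and (4) holds.

**The reachable subspaces.** Let $g_1,\dots,g_J$ be independent standard Gaussian vectors in $\mathbb R^d$. For $0\le t\le T$, set
$$
\mathcal S_t=\operatorname{span}(e_1,\dots,e_t)+\operatorname{span}\{H^ig_j:0\le i\le t,\ j\le J\}.
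$$
Fix $\epsilon'>0$ with $2\epsilon'\|x^*\|\le c_0$ and $\tau^T-2\epsilon'\ge\tau^T/\sqrt2$. We claim that, with probability tending to one as $d\to\infty$,
$$
\|(x[k])_{k>t}\|\le\epsilon'\|x\|\qquad\text{for all }t\le T\text{ and }x\in\mathcal S_t. \tag{11}
$$
Indeed, consider the components of the vectors $H^ig_j$ in $\mathbb R^{d'}$. Their Gram matrix, divided by $d'$, converges in probability to a block diagonal matrix. Each block is a moment matrix of the uniform law on $[1/\Lambda,1/\lambda]$, so the limit is positive definite. The components in $E$ are bounded in probability. This proves (11).

Assume (11). By (10), a gradient at a point of $\mathcal S_t$ lies in $\mathcal S_{t+1}$ for $t<T$. We next show that if $v$ and the range of $Z$ lie in $\mathcal S_t$, then every minimizer of (2) lies in $\mathcal S_t$.

Drop the constraints of level greater than $t$. Orthogonal projection onto $\mathcal S_t$ preserves the remaining constraints, and it strictly decreases the objective at points outside $\mathcal S_t$. So every minimizer $x$ of the relaxed problem lies in $\mathcal S_t$. By (11), it has $|x[k]|\le c_0$ for $k>t$. For $t<k\le T+1$ we also have $x[k-1]\ge-c_0$, and hence
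$$
x[k]-\sigma x[k-1]\le2c_0\le x^*[k]-\sigma x^*[k-1].
$$
The dropped constraints hold, so the two problems have the same minimizers.

**The rotation.** Give the method this instance rotated by a uniform orthogonal matrix $O$. The rotation leaves $H_S=I$ unchanged, and we use the same matrix $SA$ for every $O$.

Let $V$ be the span of the vectors submitted or returned so far, and reveal $O^\top$ only on $V$. Given this information and the transcript, $O$ is uniform among the orthogonal maps with that restriction. This property is preserved at each step. An answer, in unrotated coordinates, is a function of the preimages of the submitted vectors, so returning it reveals $O$ on just one more known vector.

When the $j$-th submitted vector has a component orthogonal to $V$, the preimage of that component has a uniform direction in $(O^\top V)^\perp$. We may generate this direction by projecting $g_j$. By induction, on the event (11), $O^\top V\subseteq\mathcal S_t$ after $t$ gradients. In particular, $x:=O^\top\widehat x\in\mathcal S_T$.

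If $\|x\|>2\|x^*\|$, then $\|x-x^*\|\ge\|x^*\|$. Otherwise, (11) and $\|(x^*[k])_{k>T}\|=\tau^T\|x^*\|$ give $\|x-x^*\|\ge\tau^T\|x^*\|/\sqrt2$. We conclude using $H\succeq I/\Lambda$ and $\|x^*\|_H^2\le\|x^*\|^2/\lambda$. For large $d$, (11) has probability at least $0.99$, and averaging over $O$ yields a single hard rotation. ∎

### A.2 Proof of Theorem 3

Throughout, $c$ denotes constants depending only on $\varepsilon$. We choose constants $K_1,K_2,K_3,K_4\ge1$ in this order, each depending only on $\varepsilon$, and finally take $K$ large. Put $q=x_0-x^*$ and $\mu=1-\rho_*$, so that $1/\mu=\xi+(1-\xi)/\theta$. Define
$$
D_t^2:=\xi\|q\|_{P_t}^2+(1-\xi)\|q\|_{Q_t}^2,\qquad R_t^2:=(\rho_*+K_4\eta)^tR^2,\qquad\zeta:=K_3\eta .
$$
Then $D_0=\|\Delta_0\|\le R_0$. For $K$ large, $R_t\le R$ and $\zeta\le1$.

We use two properties. The first is the conservation law
$$
\big|\,\|q\|_{P_t}^2-\|q\|^2_{Q_t}\big|\le\zeta D_t^2. \tag{$\mathrm A_t$}
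$$
The second states that, for all $x$ with $N(x)\le K_2R_t$,
$$
\sqrt{1-\xi}\,\big(\|x-x_0\|_{Q_t}-\|x-x_0\|_{P_t}\big)\le\sqrt\rho\,N(x)+\zeta(R_t+D_t). \tag{$\mathrm B_t$}
$$

**Lemma 3.** *Given $K_2$, one can choose $K_3$, depending only on $K_2$ and $\varepsilon$, such that the following holds under the hypotheses of Theorem 3. For every $t<T$ and every deterministic $x_1,\dots,x_t$, properties $(\mathrm A_t)$ and $(\mathrm B_t)$ hold with probability at least $1-e^{-8\eta^2m}$, conditionally on $\mathcal F_{X_t}$.*

The proof is in Appendix B.2. Note that $T(em)^{2T^2}\le e^{3\eta^2m}$. By Lemmas 1 and 3, with probability at least $1-e^{-\eta^2m}$, both properties hold for every $t<T$ such that $x_1,\dots,x_t$ exist. We work on this event, and assume as in Lemma 1 that no subproblem has two minimizers.

Suppose that $t<T$, that $x_1,\dots,x_t$ exist, and that $D_t\le R_t$. We will show that $x_{t+1}$ exists, that $N(x_{t+1})\le K_1R_t$, and that $D_{t+1}\le R_{t+1}$ if $t+1<T$. The theorem then follows by induction, using (5) and $\rho_*\ge\varepsilon^2$.

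Rescale so that $R_t=1$. Since $R_t^2\ge\eta^tR^2$ before rescaling, we now have $\|\omega_t\|_{H^{-1}}\le\eta\le\zeta$.

**Step 1: the optimality condition.** Let $x$ minimize the subproblem over the ball $\|x-x^*\|_H\le K_1+1$. Write $u=x-x_0$, $e=x-x^*=u+q$ and $N=N(x)$. The direction $-e$ is feasible at $x$, so
$$
h'(x;-e)\ge\langle\nabla f(x_0)+\omega_t+H_tu,\ e\rangle .
$$
Since $\nabla f(x)=\nabla f(x_0)+Hu$, this gives $N^2\le\langle(H-H_t)u-\omega_t,e\rangle$. Set
$$
k=\|u\|_{P_t},\qquad l=\|u\|_{Q_t},\qquad\alpha=-\langle q,u\rangle_{P_t}/k,\qquad\beta=-\langle q,u\rangle_{Q_t}/l,
$$
with $0/0=0$. By $(\mathrm A_t)$, $|\alpha|,|\beta|\le\sqrt2$. From (5) and (7),
$$
N^2\le(1-\xi)\Big(l^2-\beta l-\frac{k^2-\alpha k}\theta\Big)+\zeta N. \tag{12}
$$
On the other hand, $H\succeq\xi P_t+(1-\xi)Q_t$, so
$$
N^2\ge\|e\|_H^2\ge D_t^2+\xi(k^2-2\alpha k)+(1-\xi)(l^2-2\beta l).
$$
Combining the two bounds cancels $l^2$ and leaves
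$$
D_t^2+\frac{k^2}\mu\le\Big(2\xi+\frac{1-\xi}\theta\Big)\alpha k+(1-\xi)\beta l+\zeta N. \tag{13}
$$

**Step 2: the width bound.** Inequality (12) implies $N\le c(1+l)$. Also,
$$
l\le\|e\|_{Q_t}+\|q\|_{Q_t}\le(K_1+1)/\sqrt\varepsilon+\sqrt2 .
$$
We choose $K_2$ so that these two bounds give $N\le K_2$. Then $(\mathrm B_t)$ applies to $x$, and $\sqrt{1-\xi}\,(l-k)\le\sqrt\rho N+2\zeta$.

If $l\ge k$, square this inequality, insert (12), and use the identity
$$
(l-k)^2-\rho l^2+\rho k^2/\theta=(\theta l-k)^2/\theta .
$$
The result is
$$
(\theta l-k)^2\le\rho\,(\alpha k-\theta\beta l)+5\zeta(N+1)/\varepsilon\qquad\text{if }l\ge k. \tag{14}
$$

**Step 3: existence and boundedness.** From (13) and $N\le c(1+l)$, we get $k^2\le c(1+l)$. It follows that $l^2\le c(1+l)$, directly if $l\le k$ and from (14) otherwise. Hence $k,l,N\le c$.

Only $\zeta\le1$ was used in these estimates, so this last constant does not depend on $K_1,\dots,K_4$. We take it to be $K_1$. Since $\|e\|_H\le N\le K_1$, the point $x$ is interior to the ball. By convexity it is a global minimizer. Thus $x_{t+1}=x$, and $N(x_{t+1})\le K_1$.

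**Step 4: contraction.** Suppose $t+1<T$. Since $X_{t+1}=X_t+\operatorname{span}(u)$,
$$
\|q\|^2_{P_{t+1}}=\|q\|^2_{P_t}-\alpha^2,\qquad\|q\|^2_{Q_{t+1}}=\|q\|_{Q_t}^2-\beta^2 .
$$
Properties $(\mathrm A_t)$ and $(\mathrm A_{t+1})$ give $|\alpha^2-\beta^2|\le2\zeta$. With $\chi=\max(|\alpha|,|\beta|)$, we obtain
$$
D_{t+1}^2\le D_t^2-\chi^2+2\zeta. \tag{15}
$$
Moreover, $\beta l\le\chi k/\theta+c\zeta$. This is immediate if $l\le k$. Otherwise it follows from (14), whose left side is nonnegative, and from $\rho\ge\varepsilon$. Substituting in (13),
$$
D_t^2\le\frac{2\chi k-k^2}\mu+c\zeta\le\frac{\chi^2}\mu+c\zeta .
$$
With (15), this gives $D_{t+1}^2\le\rho_*D_t^2+c\zeta\le\rho_*+cK_3\eta$. Choosing $K_4=\max(1,cK_3)$ completes the induction. ∎

## B Proofs of intermediate results

### B.1 Proof of Lemma 1

We first bound the fluctuations of the determinants that will appear as Jacobians.

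**Lemma 4.** *Let $m'\le m$. Let $\Omega$ be either $G^\top G$, with $G$ an $m'\times n'$ standard Gaussian matrix, or a uniform projection of rank $m'<n'$ in $\mathbb R^{n'}$. For deterministic $F\succeq0$ and $\Gamma$, put $Y=\det(F+\Gamma^\top\Omega\Gamma)$. Then, for every integer $p\ge1$,*
$$
\|Y\|_{L^p}\le(em)^p\,\mathbb EY,\qquad\mathbb EY\le(em)^2\exp(\mathbb E\log Y).
$$

*Proof.* By replacing $F$ with $F+sI$ and letting $s\downarrow0$, we may assume $F\succ0$. Diagonalize $\Gamma F^{-1}\Gamma^\top$. By Sylvester's identity and the rotational invariance of $\Omega$, the variable $Y$ has the law of a nonnegative combination of principal minors of $\Omega$. By Minkowski's inequality and the concavity of the logarithm, it suffices to treat one minor.

Minors of order greater than $m'$ vanish. By the Bartlett and Wilks decompositions, a minor of order $k\le m'$ is a product of independent variables $Y_i$, $m'-k<i\le m'$. Here $Y_i$ is $\chi_i^2$ in the first case and $\mathrm{Beta}(\frac i2,\frac{n'-m'}2)$ in the second. In both cases,
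$$
\frac{\mathbb EY_i^p}{(\mathbb EY_i)^p}\le\prod_{a=0}^{p-1}\Big(1+\frac{2a}i\Big)\le e^{p^2/i},\qquad
\log\mathbb EY_i-\mathbb E\log Y_i\le\log\tfrac i2-\psi\big(\tfrac i2\big)\le\frac2i,
$$
where $\psi$ is the digamma function. Conclude using $\sum_{i\le m}1/i\le\log(em)$. ∎

We now compute the joint law of the sketch and the iterates. The change of variables from a random linear term to the solution of a convex program is also used in objective perturbation [CMS11] and in selective inference [TPMBT16].

**One step.** Fix $S$ and $x_1,\dots,x_s$. For $z\in\mathbb R^d$, let $x(z)=\operatorname{prox}_h(z)$, and define
$$
\Psi_s(z):=-\nabla f(x_0)-H_s\big(x(z)-x_0\big)-\big(z-x(z)\big).
$$
The map $z\mapsto(x(z),z-x(z))$ is a bijection onto the graph of $\partial h$. Hence $z\mapsto x(z)$ is a bijection from $\Psi_s^{-1}(\omega_s)$ onto the set of minimizers of subproblem $s$.

The map $\Psi_s$ is Lipschitz. Almost everywhere, $J=\nabla x(z)$ exists and is symmetric with $0\preceq J\preceq I$. At such points,
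$$
Y_s:=|\det\nabla\Psi_s(z)|=\det\big(I-J+J^{1/2}H_sJ^{1/2}\big).
$$
The area formula states that, for Borel $\phi\ge0$,
$$
\int\phi(z)\,Y_s\,dz=\int\sum_{z\in\Psi_s^{-1}(\omega)}\phi(z)\,d\omega .
$$
Taking $\phi$ to be indicators of balls shows that almost every fiber is countable. The set of minimizers is convex, so almost surely it has at most one element.

Let $p_s$ be the density of $\omega_s$. On the event that a minimizer exists, the area formula also shows that the corresponding point $z_{s+1}$ has density $p_s(\Psi_s(z))\,Y_s$.

**Several steps.** Iterating and applying Tonelli's theorem, the probability to be bounded equals
$$
\int\mathbb E\Big[\mathbf 1_{\mathcal B}\prod_{s<t}p_s\big(\Psi_s(z_{s+1})\big)\prod_{s<t}Y_s\Big]\,dz_1\cdots dz_t. \tag{16}
$$
Inside the integral, the points $x_s=x(z_s)$ are deterministic. Without the factor $\mathbf 1_{\mathcal B}$, the integral is at most $1$.

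Fix $z_1,\dots,z_t$ and write $\mathcal F=\mathcal F_{X_t}$. For $s<t$, formula (7) gives $H_s=F_s+P_t/\mu$, where $\mu=1-\rho_*$ and
$$
F_s=\xi\,\mathrm{Ny}_{X_s}(H_S)+\mathrm{Ny}_{X_s}(H-\xi H_S)+\mu^{-1}\big(\mathrm{Ny}_{X_t}(H_S)-\mathrm{Ny}_{X_s}(H_S)\big).
$$
The matrix $F_s$ is positive semidefinite and $\mathcal F$-measurable. Since $P_t(x_{s+1}-x_0)=0$, each factor $p_s(\Psi_s(z_{s+1}))$ is $\mathcal F$-measurable too. By (8) or (9), conditionally on $\mathcal F$, each $Y_s$ has the form required by Lemma 4.

The case $t=0$ is trivial. For $t\ge1$, let $\mathbb E'$ denote expectation given $\mathcal F$. Then
$$
\begin{aligned}
\mathbb E'\Big[\mathbf 1_{\mathcal B}\prod_sY_s\Big]
&\le\sqrt\pi\prod_s\big(\mathbb E'Y_s^{2t}\big)^{1/(2t)}\\
&\le\sqrt\pi\,(em)^{2t^2+2t}\exp\Big(\sum_s\mathbb E'\log Y_s\Big)\\
&\le\sqrt\pi\,(em)^{2t(t+1)}\,\mathbb E'\prod_sY_s .
\end{aligned}
$$
The three steps use Hölder's inequality, Lemma 4 and Jensen's inequality, respectively. Inserting this bound in (16) proves the lemma. ∎

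### B.2 Proof of Lemma 3

We use Gordon's comparison theorem [Gor88] in the form given in [TOH15]. Let $G\in\mathbb R^{m'\times n'}$, $g\in\mathbb R^{n'}$ and $g'\in\mathbb R^{m'}$ be independent and standard Gaussian. For compact $\mathcal V\subset\mathbb R^{n'}$ and continuous $\phi$,
$$
\mathbb P\Big(\min_{v\in\mathcal V}\{\|Gv\|+\phi(v)\}\le0\Big)\le2\,\mathbb P\Big(\min_{v\in\mathcal V}\{\|g'\|\|v\|-\langle g,v\rangle+\phi(v)\}\le0\Big). \tag{17}
$$

**Lemma 5.** *Let $U\subset\mathbb R^{n'}$ be nonempty and contained in the ball of radius $\bar r>0$ about the origin. Let $z\ge1$, and put $\vartheta=w(U)+cz\bar r$, for a suitable $c=c(\varepsilon)$. Each of the following holds with probability at least $1-6e^{-z^2/2}$.*

*(a) For all $u\in U$, $\ \sqrt{m'}\|u\|-\|Gu\|\le\vartheta$.*

*(b) If $M$ is a uniform projection of rank $m'$ and $n'-m'\ge\varepsilon n'/2$, then for all $u\in U$,*
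$$
\sqrt{m'}\,\|(I-M)u\|-\sqrt{n'-m'}\,\|Mu\|\le\vartheta .
$$

*Proof.* We may assume that $U$ is compact. By Gaussian concentration, outside an event of probability $3e^{-z^2/2}$,
$$
\|g'\|\ge\sqrt{m'}-2z,\qquad\|g\|\le\sqrt{n'}+z,\qquad\sup_{u\in U}\langle g,u\rangle\le w(U)+z\bar r. \tag{18}
$$
Part (a) follows from (17) with $\phi(v)=\vartheta-\sqrt{m'}\|v\|$.

For (b), realize $M$ as the projection onto the row space of $G$. Let $\mathcal V$ be the compact set of vectors $v$ for which some $y\perp v$ satisfies
$$
v+y\in U,\qquad\sqrt{m'}\|v\|-\sqrt{n'-m'}\|y\|\ge\vartheta .
$$
If (b) fails at $u$, then $(I-M)u\in\mathcal V\cap\ker G$. By (17) with $\phi=0$, it suffices to show that, under (18), no $v\in\mathcal V$ has $\langle g,v\rangle\ge\|g'\|\|v\|$.

Suppose that such a $v$ exists. It is nonzero because $\vartheta>0$. Bessel's inequality gives
$$
\langle g,y\rangle\ge-\big(\|g\|^2-\|g'\|^2\big)^{1/2}\|y\| .
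$$
By (18), $\|g\|^2-\|g'\|^2\le n'-m'+6z\sqrt{n'}+z^2\le(\sqrt{n'-m'}+c'z)^2$, with $c'=c'(\varepsilon)$. Therefore $\langle g,v+y\rangle\ge\vartheta-(2+c')z\bar r$. This contradicts (18) once $c>3+c'$. ∎

We now prove Lemma 3. Let $j=\dim X_t\le T\le\eta\sqrt m$, and condition on $\mathcal F_{X_t}$. This fixes $\Gamma$ and $D_t$.

**Property $(\mathrm A_t)$.** In the Gaussian case, (8) gives $\|q\|^2_{P_t}=\|\Gamma q\|^2\chi^2_{m-j}/m$. Here $\|\Gamma q\|^2$ is within a factor $1\pm\eta$ of $\|q\|^2_{Q_t}=D_t^2$.

In the Haar case, (9) gives
$$
\big(\xi\|q\|^2_{P_t},\ (1-\xi)\|q\|^2_{Q_t}\big)\overset d=D_t^2\,\frac{(W_1,W_2)}{W_1+W_2},
$$
with independent $W_1\sim\chi^2_{m-j}$ and $W_2\sim\chi^2_{n-m-j}$. Recall that $n-m\ge\varepsilon m$.

In both cases, chi-square tail bounds show that the two squared norms equal $D_t^2(1+O(\eta))$, outside an event of probability $\frac12e^{-8\eta^2m}$.

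**Property $(\mathrm B_t)$.** For $r=i\eta R_t$, $1\le i\le\lceil K_2/\eta\rceil$, let
$$
U_r=\{\Gamma(x-x_0):N(x)\le r\}.
$$
We have $\|\Gamma y\|\le\sqrt{1+\eta}\,\|Ay\|$ for all $y$, and $r\le KR$. Hence $w(U_r)\le(1+\eta)\sqrt{\rho m}\,r$, and $U_r$ lies in the ball of radius $2(r+D_t)$.

Apply Lemma 5 to each $U_r$, with $m'=m-j$, and with $n'=n-2j$ in the Haar case. Take $z$ to be a multiple of $\eta\sqrt m$ that is large in terms of $K_2$. There are at most $2K_2\sqrt m$ radii and $\eta^2m\ge\log(em)$, so the total failure probability is at most $\frac12e^{-8\eta^2m}$.

Let $y=x-x_0$. In the Gaussian case,
$$
\|\Gamma y\|\ge\sqrt{1-\eta}\,\|y\|_{Q_t},\qquad\|G\Gamma y\|=\sqrt m\,\|y\|_{P_t}.
$$
In the Haar case,
$$
\|(I-M)\Gamma y\|=\sqrt{1-\xi}\,\|y\|_{Q_t},\qquad\sqrt{n'-m'}\,\|M\Gamma y\|\le\sqrt{m(1-\xi)}\,\|y\|_{P_t}.
$$
Divide the conclusion of Lemma 5 by $\sqrt m$, use $\sqrt{m'/m}\ge1-\eta$, and round $N(x)$ up to the nearest radius. This gives $(\mathrm B_t)$, with $K_3$ depending only on $K_2$ and $\varepsilon$. ∎

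### B.3 Proof of Lemma 2

For the Gaussian embedding, the Gordon–Chevet inequalities and Gaussian concentration give (4) with bounds $(1\mp\sqrt\rho)^2+o(1)$.

For the Haar embedding, let $M=\xi S^\top S$. Define angles in $[0,\pi/2]$ by $\sin^2a_1=\xi$ and $\sin^2a_2=\rho\xi$. For a unit vector $v\in\mathcal K$, write $\|Mv\|=\sin a$ with $a\in[0,\pi/2]$. Lemma 5(b), applied to both $M$ and $I-M$, gives
$$
|\sin(a-a_1)|\le\sin a_2+o(1)
$$
uniformly in $v$, with probability tending to one. So $|a-a_1|\le a_2+o(1)$.

Our assumptions give $a_2<a_1$ and $a_1+a_2<\pi/2$. Hence (4) holds with
$$
\sqrt\kappa=\frac{\sin(a_1+a_2)}{\sin(a_1-a_2)}+o(1).
$$
The claim follows from $\tan a_2/\tan a_1=\sqrt{\rho_*}$. ∎
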